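# Every Symmetric Uncertainty Set Is a Regularizer: Robust Regression under Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust linear regression is known to coincide with regularized regression for specially structured uncertainty sets. We show that under Gaussian design the equivalence holds, in distribution, for every symmetric uncertainty set. From the set we construct an explicit convex penalty. The robust estimator computed from $n$ samples can be coupled to least squares with this penalty, computed from $k\le(1+o(1))n$ samples. The bound is non-asymptotic and does not depend on the number of features or on the conditioning of their covariance. At bounded signal-to-noise ratio and bounded risk, the coupling distance is negligible relative to the estimation error once the excess risk is much larger than $\sigma^2\log n/n$. In particular, $\ell_\infty$ adversarial training of any radius is, in distribution, a Lasso on between $(2/\pi-o(1))n$ and $(1+o(1))n$ samples.

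## 1. Introduction

This paper asks how far the equivalence between robustness and regularization extends. Given $X\in\mathbb R^{n\times m}$, $y\in\mathbb R^n$ and a set $U$ of disturbances, robust regression solves

$$\min_\beta\ \max_{\Delta\in U}\|y-(X+\Delta)\beta\|_2. \tag{1}$$

For some sets this objective is the residual norm plus a penalty. El Ghaoui & Lebret (1997) obtained ridge regression in this way, and Xu et al. (2010) obtained Lasso. Yang & Xu (2013) gave one family of sets that yields group Lasso, fused Lasso and many related methods. They closed by suggesting that new uncertainty sets would lead to better algorithms.

For general sets the identity is false. It already fails when each sample, rather than each feature, is perturbed (Bertsimas & Copenhaver, 2018). That case is adversarial training. Ribeiro et al. (2023) observed that its solution path nevertheless resembles that of Lasso, and found special regimes where the solutions agree. Stefansson et al. (2026) proved Lasso-type error bounds for its Wasserstein generalization. This leaves open whether a general uncertainty set produces a statistically new kind of estimator.

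We show that in the Gaussian linear model it does not. A symmetric uncertainty set has two effects: it supplies a convex penalty, and it discards a fraction of the data. The result is a coupling of two estimators. It therefore applies to every criterion that is Lipschitz in the prediction norm, and not only to the squared error.

The closest statistical results are the risk formulas of Javanmard et al. (2020) for $\ell_2$ adversarial training and of Aolaritei et al. (2022) for two Wasserstein models. Both treat particular uncertainty sets, isotropic designs and the limit in which $m/n$ converges. Thrampoulidis et al. (2018) treat sums of a loss and a penalty in the same limit. Miolane & Montanari (2021) and Celentano et al. (2023) give finite-sample distributional results for Lasso. Here the uncertainty set, the covariance and the ratio $m/n$ are arbitrary, and the accuracy is relative to the size of the error.

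As in those works, the proof uses Gordon's comparison inequality in both directions, an idea due to Stojnic (2013) and Thrampoulidis et al. (2015). We apply it to the signed distance from a level set of the objective, which is Lipschitz whatever $U$ is. A lemma on nested convex sets then produces the effective sample size.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|\beta\|_\Sigma=\|\Sigma^{1/2}\beta\|$. The letter $C$ denotes universal constants that may change from line to line. Numbered constants are universal and fixed.

## 2. Unified Equivalence Framework

### 2.1. Preliminary

Put $f(r,\beta)=\max_{\Delta\in U}\|r-\Delta\beta\|$, so that (1) minimizes $f(y-X\beta,\beta)$. The function $f$ is jointly convex. We first recall the exact equivalence, for the Euclidean loss.

**Theorem 1** (Yang & Xu, 2013). *Let $W_i$ be fixed matrices, and let each $G_i$ be a family of groups covering the features. If*

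$$U=\Big\{\sum_i\Delta^{(i)}W_i:\ \|\Delta^{(i)}_I\|_F\le c_I\ \text{ for all } i \text{ and } I\in G_i\Big\},$$

*then $f(r,\beta)=\|r\|+\Omega(\beta)$, where $\Omega(\beta)=\sum_i\max\{\alpha^\top W_i\beta:\|\alpha_I\|\le c_I,\ I\in G_i\}$.*

From now on, $U$ is any nonempty compact set with $U=-U$ that does not depend on the data. We assume that $\mathcal N=\{\beta:\Delta\beta=0\text{ for all }\Delta\in U\}$ has dimension less than $n$. This only excludes interpolation at no cost.

The rows of $X$ are independent $N(0,\Sigma)$ vectors with $\Sigma\succ0$, and

$$y=X\beta^*+\sigma\xi,\qquad \sigma>0,\qquad \xi\sim N(0,I_n)\text{ independent of }X.\tag{2}$$

Let $\hat\beta$ be any measurable solution of (1), and let $T$ be the optimal value. Almost surely $T>0$.

Define $K_t(\beta)=\{r:f(r,\beta)\le t\}$ and

$$H_t(x,\beta)=\max_{\|u\|=1}\ \min_{r\in K_t(\beta)}u^\top(x-r),\tag{3}$$

with value $+\infty$ if $K_t(\beta)$ is empty. This is the signed distance from $x$ to $K_t(\beta)$. It equals $\operatorname{dist}(x,K_t(\beta))$ outside the set and $f(x,\beta)-t$ inside it.

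By (3), $H_t$ is jointly convex, lower semicontinuous, 1-Lipschitz in $x$ and nonincreasing in $t$. A nonempty $K_t(\beta)$ is symmetric and lies in the ball of radius $t$. Hence $H_t\ge-t$, and $H_t(0,\beta)\le0$ whenever it is finite.

### 2.2. Main Results

Fix $\delta\in(0,1/2)$ and put $L=\log(n/\delta)$. We work conditionally on $\xi$. With respect to the randomness of $X$, let

- $t$ be the smallest number with $P(T\le t)\ge1-\delta$;
- $\rho$ be a median of $\|\hat\beta-\beta^*\|_\Sigma$, and $\kappa=\sqrt{\sigma^2+\rho^2}$.

Draw an independent $z\sim N(0,I_n)$. The penalty associated with $U$ is the convex function

$$h(\beta)=H_t(\sigma\xi+\rho z,\ \beta).\tag{4}$$

For $N$ fresh samples $(X',y')$ from model (2), independent of everything above, let $\tilde\beta_N$ be any measurable solution of

$$\min_\beta\ \{\|y'-X'\beta\|+h(\beta)\}.\tag{5}$$

Solutions of (1) and (5) exist. Indeed, every recession direction of either objective lies in $\mathcal N$ and in the kernel of the design, and the objective is constant along such directions.

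Call $c>0$ a *slope bound* if, whenever $K_t(\beta)\neq\emptyset$ and $s'\ge s\ge\sigma$,

$$H_t(s'\xi,\beta)-H_t(s\xi,\beta)\ge c\,(s'-s).$$

Necessarily $c\le\|\xi\|$. Proposition 1 below gives a slope bound for every $U$.

**Theorem 2.** *There is a universal constant $C_0$ such that, if $n\ge C_0L$, the following holds for all $\xi$ outside a set of probability at most $\delta$. Let $c$ be a slope bound, put*

$$\varepsilon=C_0\Big(\frac\kappa\sigma\Big)^{3/2}\sqrt{\sigma\rho}\,\Big(\frac L{c^2}\Big)^{1/4},$$

*and suppose $0<\varepsilon\le\rho$. Then there is an integer $k$, with*

$$c^2\le k\le n+C_0\sqrt{nL},$$

*that has the following properties.*

1. *The conditional laws of $\hat\beta$ and $\tilde\beta_k$ admit a coupling with*
$$P\big(\|\hat\beta-\tilde\beta_k\|_\Sigma>\varepsilon\big)\le C_0\delta.$$
2. *For every $N\ge k$, each of the following holds with probability at least $1-C_0\delta$:*
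$$\big|\,\|\hat\beta-\beta^*\|_\Sigma-\rho\,\big|\le\varepsilon,\qquad \|\tilde\beta_N-\beta^*\|_\Sigma\le\rho+\varepsilon.$$

The proof is in Section 5.

**Proposition 1.** *If $n\ge2L$ and $\|\xi\|\ge\sqrt n/2$, then for every $U$ the number*

$$c=\frac{\sigma\sqrt n}{8(\sigma+\|\beta^*\|_\Sigma)}$$

*is a slope bound.*

*Proof.* Write $K=K_t(\beta)$ and $x=s\xi$. We find a subgradient $u$ of $H_t(\cdot,\beta)$ at $x$ with

$$u^\top x\ge\frac{\|x\|^2}{t+\|x\|}.\tag{6}$$

By symmetry of $U$, if $p=\Delta\beta$ attains the maximum defining $f(r,\beta)$, then $p^\top r\le0$.

Suppose $x\in K$, and take such a $p$ for $r=x$. We have $H_t(\cdot,\beta)\ge\|\cdot-p\|-t$, with equality at $x$. So $u=(x-p)/\|x-p\|$ is a subgradient, and $u^\top x\ge\|x\|^2/t$.

Suppose $x\notin K$. Let $r$ be the projection of $x$ onto $K$, and take $u=(x-r)/\|x-r\|$. If $K=\{0\}$, then (6) is clear. Otherwise $K$, being an intersection of balls of radius $t$, contains a point with $f<t$. Then $u$ is a positive multiple of a convex combination of unit vectors $(r-p)/t$ with $p^\top r\le0$. Hence $u^\top r\ge\|r\|^2/t$. By Cauchy–Schwarz and $\|x-r\|\le\|x\|$,

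$$\|x\|^2\le(\|r\|+\|x-r\|)^2\le\Big(\frac{\|r\|^2}t+\|x-r\|\Big)(t+\|x\|)\le(u^\top x)(t+\|x\|).$$

This proves (6), so $\sigma\|\xi\|^2/(t+\sigma\|\xi\|)$ is a slope bound. Finally $T\le\|y\|$, and $\|X\beta^*\|\le2\sqrt n\|\beta^*\|_\Sigma$ with probability at least $1-e^{-n/2}\ge1-\delta$. Thus $t\le\sigma\|\xi\|+2\sqrt n\|\beta^*\|_\Sigma$, which gives the stated value. □

To read Theorem 2, suppose that $\|\beta^*\|_\Sigma$ and $\rho$ are $O(\sigma)$, and take $\delta=1/n$. Then $k$ is of order $n$, and uniformly over $U$, $\Sigma$ and $m$,

$$\frac\varepsilon\rho=O\left(\Big(\frac{\sigma^2\log n}{n\rho^2}\Big)^{1/4}\right).$$

When $\rho\asymp\sigma$, this is $O((\log n/n)^{1/4})$. At the sparse rate $\rho^2\asymp\sigma^2 d\log m/n$ with $m\ge n$, it is $O(d^{-1/4})$. Whenever this ratio tends to zero, part 2 says that regularized regression with $(1+o(1))n$ samples has error at most $1+o(1)$ times that of robust regression.

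**Remark.** The family $H_t$ is determined by $U$ alone. The unknowns $\beta^*$ and $\Sigma$ affect the choice of the method (5) only through the three scalars $t,\rho,k$. Within (5), the vectors $\xi$ and $z$ are auxiliary randomness, independent of the data being fitted.

## 3. Feature-wise and Sample-wise Uncertainty Sets

We first check that (4) returns the known regularizers.

**Corollary 1** (Lasso-like algorithms). *For the sets of Theorem 1, the penalty $h$ equals $\Omega$ plus a constant on its domain $\{\Omega\le t\}$. Theorem 2 applies with $c=\|\xi\|$.*

*Proof.* The set $K_t(\beta)$ is the ball of radius $t-\Omega(\beta)$. So $H_t(x,\beta)=\|x\|-t+\Omega(\beta)$. □

These sets therefore lose essentially no data. We now turn to sets where exact equivalence fails in general. Let $\Omega$ be any norm, with dual norm $\Omega^*$. For $\tau>0$ and $q\in[1,\infty]$, put

$$U_q=\big\{\Delta:\ \big\|\big(\Omega^*(\Delta_{1\cdot}),\dots,\Omega^*(\Delta_{n\cdot})\big)\big\|_q\le\tau\big\},$$

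where $\Delta_{i\cdot}$ is the $i$th row. The case $q=\infty$ is adversarial training. For $q\ge2$, problem (1) is Wasserstein robust regression of order $q$ (Stefansson et al., 2026, Theorem 1).

The *$\Omega$-path* of a sample $(X',y')$ is the set of Pareto optimal points for the two objectives $\|y'-X'\beta\|$ and $\Omega(\beta)$. For $\Omega=\|\cdot\|_1$ it is the Lasso path.

**Corollary 2** (Sample-wise uncertainty). *For $U=U_q$, the estimator $\tilde\beta_N$ lies on the $\Omega$-path of its $N$ samples.*

*Proof.* Let $B_q$ be the unit $\ell_q$ ball. Since $\{\Delta\beta:\Delta\in U_q\}=\tau\Omega(\beta)B_q$, the set $K_t(\beta)$ depends only on $\Omega(\beta)$. If $\Omega(\beta')<\Omega(\beta)$, then

$$K_t(\beta)+\tau\big(\Omega(\beta)-\Omega(\beta')\big)B_q\subseteq K_t(\beta').$$

So on its domain $h$ is a strictly increasing function of $\Omega$, and every solution of (5) is Pareto optimal. □

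For adversarial training, the loss of data is bounded by an explicit constant.

**Corollary 3** (Adversarial training). *For $U=U_\infty$, with any norm and any radius, $c=\|\xi\|_1/\sqrt n$ is almost surely a slope bound. Hence, outside a further set of $\xi$ of probability at most $\delta$, Theorem 2 applies with $c\asymp\sqrt n$ regardless of $\|\beta^*\|_\Sigma$, and*

$$\frac2\pi\,n-C\sqrt{nL}\ \le\ k\ \le\ n+C\sqrt{nL}.$$

*Proof.* With $\alpha=\tau\Omega(\beta)$, we have $K=K_t(\beta)=\{r:\sum_i(|r_i|+\alpha)^2\le t^2\}$. By sign symmetry, assume that $x=s\xi$ has positive entries. Consider the unit subgradient $u$ from the proof of Proposition 1.

If $x\in K$, then $u_i\propto x_i+\alpha$. If $K=\{0\}$, then $u_i\propto x_i$. Otherwise, the optimality condition for the projection gives, for some $\mu>0$,

$$u_i\propto\min\Big\{x_i,\ \frac{\mu(x_i+\alpha)}{1+\mu}\Big\}.$$

In every case, $u_i$ and $\xi_i/u_i$ are nondecreasing functions of $\xi_i$. Chebyshev's sum inequality, first with equal weights and then with weights $u_i$, gives

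$$n\sum u_i\xi_i\ge\sum u_i\sum\xi_i,\qquad \sum u_i\sum u_i\xi_i\ge\sum u_i^2\sum\xi_i.$$

Multiplying these yields $u^\top\xi\ge\|\xi\|_1/\sqrt n$. The right side is a 1-Lipschitz function of $\xi$ with mean $\sqrt{2n/\pi}$. Gaussian concentration completes the proof. □

Thus, to the accuracy $\varepsilon$, $\ell_\infty$ adversarial training is distributed as a point on the Lasso path of roughly 64% to 100% as many samples. The same holds for $\ell_2$ attacks and ridge regression, and for the attacks dual to the group and fused Lasso norms. The constant $2/\pi$ is the classical Gaussian efficiency of least absolute deviations.

## 4. Gaussian Tools

The first tool is a standard consequence of Gaussian isoperimetry (Borell, 1975).

**Lemma 1.** *If a set has standard Gaussian measure at least $p$, then the points within distance $2\sqrt{2\log(1/p)}$ of it have measure at least $1-p$.*

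We next use the theorem of Gordon (1985). Let $A_{ij}$ and $B_{ij}$ be finite centered Gaussian arrays. Suppose that $EA_{ij}A_{i'j'}-EB_{ij}B_{i'j'}$ is always nonnegative, and is zero when $i=i'$. Then, for any constants $\ell_{ij}$, the variable $\min_i\max_j(A_{ij}+\ell_{ij})$ stochastically dominates $\min_i\max_j(B_{ij}+\ell_{ij})$.

**Lemma 2.** *Let $K\subset\mathbb R^n\times\mathbb R^m$ be closed and convex, with $K^b=\{(r,e)\in K:\|e\|\le b\}$ compact for each $b>0$. Let $H(x,e)$ be the signed distance from $x$ to $\{r:(r,e)\in K\}$, defined as in (3). Fix $w\in\mathbb R^n$. Let $G\in\mathbb R^{n\times m}$, $z\in\mathbb R^n$ and $g\in\mathbb R^m$ have independent standard Gaussian entries.*

*(a) For every closed $S\subseteq\mathbb R^m$,*

$$P\big(\exists e\in S:(w+Ge,e)\in K\big)\le2P\Big(\inf_{e\in S}\big[H(w+\|e\|z,e)-g^\top e\big]\le0\Big).$$

*(b) With $W_b=\{w+Ge-r:(r,e)\in K^b\}$,*

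$$P(0\notin\operatorname{int}W_b)\le2P\Big(\min_{\|e\|\le b}\big[H(w+bz,e)-g^\top e\big]\ge0\Big).$$

*Proof.* Let $\gamma\sim N(0,1)$ be independent of the rest, and let $u$ range over unit vectors.

For (a), take $i=e$ and $j=u$, with

$$A=u^\top Ge+\|e\|\gamma,\qquad B=\|e\|u^\top z-g^\top e,\qquad \ell=\min_{r:(r,e)\in K}u^\top(w-r).$$

Points $e$ with an empty section are omitted. The covariance difference is $(1-u^\top u')(\|e\|\|e'\|-e^\top e')$, so Gordon's theorem applies. If the event on the left occurs and $\gamma\le0$, then $\inf_e\max_u(A+\ell)\le0$. This proves (a).

For (b), we may assume $K^b\ne\emptyset$. Take $i=u$ and $j=(r,e)\in K^b$, with

$$A=u^\top Ge+b\gamma,\qquad B=b\,u^\top z+g^\top e,\qquad\ell=u^\top(w-r).$$

The covariance difference is $(1-u^\top u')(b^2-e^\top e')$. If $0\notin\operatorname{int}W_b$ and $\gamma\le0$, then separation gives $\min\max(A+\ell)\le0$. On the other hand,

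$$\min_u\max_{r,e}(B+\ell)\ge\max_e\min_u\max_r(B+\ell)=-\min_{\|e\|\le b}\big[H(w+bz,e)-g^\top e\big].$$

This proves (b).

In both parts, infinite index sets are reached by finite approximation, since almost sure limits preserve stochastic order. In (b), use finer and finer nets. In (a), use nets for $u$, and a countable subset of $S$ whose pairs $(e,\ell(e,\cdot))$ are dense for the uniform metric. □

The last tool says that a small rotation moves a Gaussian vector only slightly out of a convex set. This remains true when the set is chosen from a nested family after the vector is seen.

**Lemma 3.** *Let $(A_t)$ be a nested family of convex subsets of $\mathbb R^n$. Let $x,z$ be independent standard Gaussian vectors, and let $x'=x\cos\theta+z\sin\theta$ with $0<\theta\le\pi/2$. Put $\Lambda=\sqrt{2\log(2n/p)}$ for $p\in(0,1)$. With probability at least $1-p$, simultaneously for all $t$,*

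$$x\in A_t\ \Longrightarrow\ \operatorname{dist}(x',A_t)\le3\theta\Lambda.$$

*Proof.* Put $\phi=\theta/n$, $\alpha=3\phi\Lambda$ and $x_j=x\cos(j\phi)+z\sin(j\phi)$. Fix $j\in\{1,\dots,n\}$. We can write $x_{j-1}=x_j\cos\phi+\zeta\sin\phi$, where $\zeta$ is standard Gaussian and independent of $x_j$.

The sets $B_t=\{v:\operatorname{dist}(v,A_t)\le(j-1)\alpha\}$ are convex and nested. Condition on $x_j$, and let $B$ be the union of those $B_t$ with $\operatorname{dist}(x_j,B_t)>\alpha$. By nestedness, $B$ is convex. If it is nonempty, there is a unit vector $u$, depending only on $x_j$, with $u^\top(x_j-v)\ge\alpha$ for all $v\in B$. Thus $x_{j-1}\in B$ implies

$$\alpha\le\tfrac12\phi^2\|x_j\|-u^\top\zeta\sin\phi.$$

With probability at least $1-p/n$, we have $\|x_j\|\le\sqrt n+\Lambda$ and $-u^\top\zeta\le\Lambda$. The right side is then less than $3\phi\Lambda=\alpha$, so $x_{j-1}\notin B$. On this event, for every $t$, the bound $\operatorname{dist}(x_{j-1},A_t)\le(j-1)\alpha$ implies $\operatorname{dist}(x_j,A_t)\le j\alpha$. A union bound and induction on $j$ finish the proof. □

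## 5. Equivalence in Distribution

We now prove Theorem 2. The plan is to construct one auxiliary random vector $\omega$ and to couple both estimators to it.

Use the coordinates $e=\Sigma^{1/2}(\beta-\beta^*)$, and write $\hat e$ and $\tilde e_N$ for the two estimators. The residual is $\sigma\xi+Ge$, where $G=-X\Sigma^{-1/2}$ has independent standard Gaussian entries. Put

$$\nu(a)=\sqrt{\sigma^2+a^2},\qquad\eta=\rho\sqrt L,\qquad\varepsilon_0^2=\frac{\eta\kappa^3}{\sigma^2c}.$$

Then $\varepsilon=C_0\varepsilon_0$. No other constant below depends on $C_0$, which is chosen last. We may assume that $\delta$ is below a small universal constant, since otherwise the probability bounds are vacuous. An event is called *likely* if it has probability at least $1-C\delta$.

Let $g\sim N(0,I_m)$ be independent of the rest, and define

$$\begin{aligned}
D_t(x,b)&=\min_{\|e\|\le b}\big[H_t(x,e)-g^\top e\big],\\
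J(s,b)&=D_t(s\xi,b),\\
\Phi(a,e)&=H_t(\sigma\xi+az,e)-g^\top e.
\end{aligned}$$

These functions are jointly convex and lower semicontinuous. We use two facts repeatedly.

- **Curvature.** The function $\nu$ on $[0,2\rho]$, and the function $e\mapsto\nu(\|e\|)$ on the ball of radius $2\rho$, are strongly convex with modulus $\sigma^2/(8\kappa^3)$.
- **Enlargement.** For $a,b,\|e\|\le4\rho$, moving $(z,g)$ by $C\sqrt L$ changes $\Phi(a,e)$, $J(s,b)$ and $D_t(\sigma\xi+az,b)$ by at most $C\eta$. By Lemma 1, a bound on these quantities that holds with probability at least $\delta/n^3$ therefore holds with probability at least $1-\delta/n^3$ after it is weakened by $C\eta$.

**Step 1: the exceptional noise vectors.** Let $\Gamma=\{j\sigma/n:j\in\mathbb Z,\ |j|\le n^3\}$. Fix $g$ and $a,b,\ell\in\Gamma$ with $a,b>0$. As $t'$ varies, the sets $\{x:D_{t'}(\nu(a)x,b)\le\ell\}$ are convex and nested.

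The vectors $\xi$ and $(\sigma\xi+az)/\nu(a)$ form an exchangeable pair as in Lemma 3, and their angle parameter satisfies $\nu(a)\theta\le\pi a/2$. Apply that lemma in both directions and take a union bound over the grid. With probability at least $1-\delta^2/2$ over $(\xi,z,g)$, the following holds for all $t'$ and all such $a,b,\ell$: if either of

$$D_{t'}(\sigma\xi+az,b),\qquad D_{t'}(\nu(a)\xi,b)$$

is at most $\ell$, then the other is at most $\ell+Ca\sqrt L$.

By Markov's inequality and concentration of $\|\xi\|$, all $\xi$ outside a set of probability $\delta$ have three properties:

- the event above has conditional probability at least $1-\delta$;
- $\big|\|\xi\|-\sqrt n\big|\le C\sqrt L\le\sqrt n/2$;
- $t>0$.

Fix such a $\xi$. Uniformity in $t'$ lets us take $t'=t$, although $t$ depends on $\xi$.

Since $c\le2\sqrt n$, the hypothesis $\varepsilon\le\rho$ implies

$$\sigma/\sqrt n\le\rho\le\sigma n^{1/4},\qquad c\ge C_0^2\sqrt L.\tag{7}$$

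Let $b^+$ be the first grid point above $b$. On the likely event $\|z\|\le2\sqrt n$, rounding $a$ and $\ell$ to the grid costs at most $C\rho$. Hence it is likely that, for all $a,b\in[0,3\rho]$ and $|\ell|\le\sigma n^2/2$,

$$D_t(\sigma\xi+az,b)\le\ell\ \Longrightarrow\ J(\nu(a),b^+)\le\ell+C\eta,\tag{8}$$

$$J(\nu(a),b)\le\ell\ \Longrightarrow\ D_t(\sigma\xi+az,b^+)\le\ell+C\eta.\tag{9}$$

Every level $\ell$ used below is $O(\sqrt n\rho)$, and so lies in this range by (7).

**Step 2: the effective sample size.** Apply Lemma 2 with $K=\{f\le t\}$ and $w=\sigma\xi$.

We claim that $0\in\operatorname{int}W_b$ implies $T<t$. Let $(r_\circ,e_\circ)$ correspond to $(r,\beta)=(0,0)$, where $f=0$. If $0\in\operatorname{int}W_b$, then some $(r,e)\in K$ makes $w+Ge-r$ a small negative multiple of $w+Ge_\circ-r_\circ$. A proper convex combination of these two points has first coordinate equal to its residual, and has $f<t$. This proves the claim.

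Since $P(T\ge t)\ge\delta$, Lemma 2(b) gives $P(D_t(\sigma\xi+bz,b)\ge0)\ge\delta/2$. By enlargement and a union bound, it is likely that $D_t(\sigma\xi+bz,b)\ge-C\eta$ for all grid points $b\in(0,4\rho]$. The contrapositive of (9) then gives

$$J(\nu(b),b)\ge-C\eta\qquad(0\le b\le3\rho).$$

Where it is finite, $s\mapsto J(s,b)$ is $\|\xi\|$-Lipschitz, and it increases at rate at least $c$ for $s\ge\sigma$. Treating $s\le\nu(b)$ and $s\ge\nu(b)$ separately, we obtain

$$\max_{\lambda\in[c,\|\xi\|]}\big[J(s,b)+\lambda(\nu(b)-s)\big]\ge-C\eta$$

on the rectangle $R=[0,\nu(3\rho)]\times[0,3\rho]$.

The bracket is affine in $\lambda$. It is convex and lower semicontinuous in $(s,b)$ on the compact convex part of $R$ where it is finite. By the minimax theorem (Sion, 1958), a single $\lambda$ works for all $(s,b)\in R$.

Round this $\lambda$ to a grid of mesh $n^{-1/2}$ in $[c,\|\xi\|]$. By (7), this costs at most $4\rho$. The grid has at most $2n+1$ points, so one of them works with probability at least $1/(4n+2)$. By enlargement, there is a *nonrandom* $\lambda\in[c,\|\xi\|]$ for which it is likely that

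$$J(s,b)\ge\lambda(s-\nu(b))-C\eta\qquad\text{on }R.\tag{10}$$

Combining (10) with (8) gives

$$\Phi(a,e)\ge\lambda\big(\nu(a)-\nu(\|e\|)\big)-C\eta\qquad(0\le a\le2\rho,\ \|e\|\le2\rho).\tag{11}$$

Taking $s=0$ in (10), and using $H_t(0,e)\le0$, gives

$$g^\top e\le\lambda\nu(\|e\|)+C\eta\qquad(e\in\operatorname{dom}h,\ \|e\|\le2\rho).\tag{12}$$

The effective sample size will be close to $\lambda^2$.

**Step 3: near solutions form one cluster.** For a universal constant $M\ge1$, call $(a,e)$ a *near solution* if $\|e\|\le a$ and $\Phi(a,e)\le M\eta$. Near solutions form a convex set. We will increase $M$ a bounded number of times, and constants may depend on it.

Work on the likely event where (8)–(12) hold. Let $(a_1,e_1)$ and $(a_2,e_2)$ be near solutions with $a_1,a_2\le2\rho$. Let $(\bar a,\bar e)$ be their midpoint, and put $\bar s=(\nu(a_1)+\nu(a_2))/2$.

By (8), $J(\nu(a_i),a_i^+)\le C\eta$. Convexity of $J$ and (10) give the first inequality below. Applying (11) at the midpoint gives the second:

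$$\lambda\big(\bar s-\nu(\bar a)\big)\le C\eta,\qquad\lambda\big(\nu(\bar a)-\nu(\|\bar e\|)\big)\le C\eta.$$

Apply curvature to the first inequality. Then apply it to the sum of the two, using $\nu(a_i)\ge\nu(\|e_i\|)$. Since $\lambda\ge c$, we get

$$|a_1-a_2|+\|e_1-e_2\|\le C\varepsilon_0.\tag{13}$$

For large $C_0$, the right side is less than $\rho$. So if one near solution has $a\le\rho$, then none has $a=2\rho$, and by convexity all have $a<2\rho$. In that case (13) holds for every pair of near solutions.

We next show that near solutions exist. The events $\{T\le t,\ \|\hat e\|\le\rho\}$ and $\{T\le t,\ \|\hat e\|\ge\rho\}$ each have probability at least $1/4$. By Lemma 2(a), each of

$$\inf_{\|e\|\le\rho}\Phi(\|e\|,e)\le0,\qquad\inf_{\|e\|\ge\rho}\Phi(\|e\|,e)\le0$$

has probability at least $1/8$.

By enlargement of the first event, it is likely that there is a near solution $(\|e_1\|,e_1)$ with $\|e_1\|\le\rho$. The second event then gives, with probability at least $1/16$, a near solution $(\|e_2\|,e_2)$ with $\rho\le\|e_2\|\le2\rho$. By enlargement, this too is likely. A convex combination of the two is a near solution $(\rho,e_0)$. By (13),

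$$\rho-C\varepsilon_0\le\|e_0\|\le\rho.$$

Now define

$$Q(e)=h(e)-g^\top e+\lambda\big(\nu(\|e\|)-\kappa\big),\qquad\omega(z,g)=\arg\min_{\|e\|\le2\rho}Q(e).$$

The minimizer exists and is unique. Since $h(e)-g^\top e=\Phi(\rho,e)$, inequality (11) gives $Q(\omega)\ge-C\eta$. By curvature,

$$\|e\|\le2\rho\ \text{ and }\ Q(e)\le C\eta\quad\Longrightarrow\quad\|e-\omega\|\le C'\varepsilon_0.\tag{14}$$

This applies to $e_0$. Hence it is likely that $\big|\|\omega\|-\rho\big|\le C\varepsilon_0$, and that every near solution has $\|e-\omega\|\le C\varepsilon_0$. Since $P(T\le t)\ge1-\delta$, Lemma 2(a) gives, for every closed set $S$,

$$P(\hat e\in S)\le2P\big(\operatorname{dist}(\omega,S)\le C\varepsilon_0\big)+C\delta.\tag{15}$$

**Step 4: the regularized problem has the same cluster.** Choose $C_1$ so that, in every dimension $N$, a standard Gaussian vector has norm within $C_1\sqrt L$ of $\sqrt N$ with probability at least $1-\delta$. Set

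$$k=\big\lceil(\lambda+C_1\sqrt L)^2\big\rceil.$$

Then $c^2\le k\le n+C\sqrt{nL}$.

Fix $N\ge k$. Let $\sigma\xi'$ be the noise in the fresh sample, and let $z'\sim N(0,I_N)$ be independent. Put $d=\sigma(\|\xi'\|-\sqrt N)$. It is likely that $|d|\le C_1\sigma\sqrt L$ and

$$\big|\,\|\sigma\xi'+az'\|-\sqrt N\nu(a)-d\,\big|\le Ca\sqrt L\qquad(a\ge0).\tag{16}$$

To see this, split $z'$ into its components along and orthogonal to $\xi'$. This shows that $\|\sigma\xi'+az'\|$ is within $Ca\sqrt L$ of $(\sigma^2\|\xi'\|^2+Na^2)^{1/2}$. The derivative of $v\mapsto(v^2+Na^2)^{1/2}-v$ has absolute value at most $\sqrt Na/v$. By (7), this is at most $2a/\sigma$ for $v$ between $\sigma\|\xi'\|$ and $\sigma\sqrt N$. This proves (16).

Put $\tilde t=\sqrt N\kappa+d+C_2\eta$, where $C_2$ is a large constant. Let $\mathcal S$ be the convex set of $e$ at which the objective (5) is at most $\tilde t$. Conditionally on $(z,\xi')$, apply Lemma 2 with auxiliary vectors $(z',g)$, with $w=\sigma\xi'$, and with

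$$\tilde K=\{(r,e):\|r\|+h(e)\le\tilde t\}.$$

Then average over $(z,\xi')$. The signed distance for $\tilde K$ is $\|x\|+h(e)-\tilde t$ when $h(e)\le\tilde t$, and $+\infty$ otherwise.

On the likely events above, (12) and the choice of $k$ give

$$h(e_0)\le g^\top e_0+C\eta\le\lambda\kappa+C\eta\le\tilde t.$$

Moreover, by (16),

$$\|\sigma\xi'+\rho z'\|+h(e_0)-\tilde t-g^\top e_0\le(C-C_2)\eta<0.$$

Lemma 2(b) with $b=\rho$ now shows that $\mathcal S$ is likely to meet the ball of radius $\rho$. In particular, it then contains $\tilde e_N$.

Next, suppose that $\|e\|\le2\rho$ and that the bracket in Lemma 2(a), formed with $\tilde K$, is at most $\eta$. By (16),

$$Q(e)+(\sqrt N-\lambda)\big(\nu(\|e\|)-\kappa\big)\le C\eta.$$

If $\|e\|\ge\rho$, the second term is nonnegative. If $N=k$, its absolute value is at most $C\eta$. In either case, (14) gives $\|e-\omega\|\le C\varepsilon_0$, and so $\|e\|\le\rho+C\varepsilon_0$.

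By Lemma 2(a), $\mathcal S$ is therefore likely to miss the shell $\{\rho+C'\varepsilon_0\le\|e\|\le2\rho\}$. Since $\mathcal S$ is convex and meets the ball of radius $\rho$, it is likely that

$$\|\tilde e_N\|\le\rho+C'\varepsilon_0.$$

This is the second bound in part 2. For $N=k$, apply Lemma 2(a) to $S\cap\{\|e\|\le2\rho\}$. For every closed $S$ this gives

$$P(\tilde e_k\in S)\le2P\big(\operatorname{dist}(\omega,S)\le C\varepsilon_0\big)+C\delta.\tag{17}$$

**Step 5: the coupling.** Moving $(z,g)$ by $C\sqrt L$ changes $Q$ by at most $C\eta$ on the ball of radius $2\rho$. By curvature, it therefore moves $\omega$ by at most $C\varepsilon_0$. So Lemma 1 shows that

$$P\big(\operatorname{dist}(\omega,S)\le C\varepsilon_0\big)\ge\delta\quad\Longrightarrow\quad P\big(\operatorname{dist}(\omega,S)\le C'\varepsilon_0\big)\ge1-\delta.$$

If the probability on the left is less than $\delta$, then the right sides of (15) and (17) are at most $C\delta$. In both cases, for $V=\hat e$ and for $V=\tilde e_k$,

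$$P(V\in S)\le P\big(\operatorname{dist}(\omega,S)\le C'\varepsilon_0\big)+C\delta\qquad\text{for all closed }S.$$

By the theorem of Strassen (1965), this inequality yields a coupling with $P(\|V-\omega\|>C'\varepsilon_0)\le C\delta$. Gluing the two couplings along $\omega$ proves part 1. Since $\big|\|\omega\|-\rho\big|\le C\varepsilon_0$ is likely, the first bound in part 2 follows as well. Taking $C_0$ large enough completes the proof. □

## 6. Conclusions

Exact identities between robust and regularized objectives require special uncertainty sets. We have shown that, under Gaussian design, equivalence of the estimators in distribution holds for arbitrary symmetric sets. The regularizer is the signed distance to a level set of the worst-case loss, and everything else about the uncertainty set is summarized by an effective sample size. The feature-wise sets of Yang & Xu (2013) keep essentially the whole sample, and adversarial training keeps at least a fraction $2/\pi-o(1)$. In this model, a gain in accuracy from designing an uncertainty set is also available from a convex penalty.

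The result has limits. The penalty is randomized, its scalar parameters depend on the unknown model, and it need not be easy to evaluate. The theorem says nothing when the excess risk is of order $\sigma^2\log n/n$ or smaller, and its accuracy degrades when $\rho\gg\sigma$. Non-Gaussian data, asymmetric sets and sets chosen after seeing the design are not covered.
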